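# DIFFERENTIABILITY OF METRIC PROJECTIONS ON A PURELY UNRECTIFIABLE SUBSET OF HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

In a separable infinite dimensional Hilbert space we construct a closed set $E$ on which some real Lipschitz function has no directional derivative in any nonzero direction. Nevertheless, $E$ carries a probability measure for which every Lipschitz gradient, and so the metric projection onto every closed convex set, is weakly Gâteaux differentiable almost everywhere. The metric projection onto any nonempty closed set has a Gâteaux derivative in norm on a dense subset of $E$. For proximal mappings the two conclusions cannot be merged: if all of them are differentiable in norm almost everywhere for a finite Borel measure, then so are all Lipschitz maps of the space into itself.

## 1. Introduction.

Throughout, $H$ is a separable infinite dimensional real Hilbert space with norm $|\cdot|$. For a nonempty closed convex set $C$, let $P_Cx$ be the point of $C$ nearest to $x$, and let $d_C$ be the distance function. The *metric projection* $P_C$ is nonexpansive, and it is the gradient of the convex function

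$$f_C(x)=\tfrac12|x|^2-\tfrac12d_C(x)^2. \tag{1.1}$$

The nonexpansive gradients of convex functions are exactly the *proximal mappings* of J.-J. Moreau [**16**]. A map $G:H\to H$ is Gâteaux differentiable at $x$ *weakly*, or *in norm*, if there is a bounded linear operator $A$ such that $(G(x+th)-G(x))/t\to Ah$ in that sense for every $h$.

J.B. Hiriart-Urruty [**10**] asked at which points $P_C$ is differentiable. Building on R.B. Holmes [**11**] and on S. Fitzpatrick and R.R. Phelps [**9**], D. Noll [**17**] gave a criterion in terms of the boundary of $C$. His analysis separates two notions which agree in finite dimensions. Weak derivatives of a proximal mapping correspond to second order Taylor expansions of its potential, and derivatives in norm to second order Mosco derivatives. The existence of such points is usually obtained from N. Aronszajn's theorem [**2**], which uses only the Lipschitz condition. Does the gradient structure produce derivatives where the Lipschitz condition cannot?

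For Lipschitz functions, differentiability is tied to curves. A measure on $\mathbb R^n$ for which Rademacher's theorem holds decomposes along rectifiable curves and is absolutely continuous; see G. Alberti and A. Marchese [**1**], G. De Philippis and F. Rindler [**7**], and also D. Bate [**5**]. The small sets in which D. Preiss [**18**], M. Doré and O. Maleva [**8**], and Preiss and G. Speight [**19**] find derivatives contain many segments. The refinements [**13**], [**20**] of Aronszajn's theorem describe the exceptional sets by their traces on curves and surfaces.

We show that metric projections need no curves. In Section 2 we define a closed set $E$ and a real Lipschitz function which has no one-sided derivative at any point of $E$ in any nonzero direction. Thus $E$ meets every rectifiable curve in length zero, and it is exceptional in every Gâteaux differentiability theorem valid for all Lipschitz functions. We then prove three results.

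First, there is one probability measure on $E$ for which every Lipschitz gradient is weakly Gâteaux differentiable almost everywhere (Theorem 3.1). So Alexandrov's theorem for $C^{1,1}$ functions holds for a measure for which Rademacher's theorem fails in every direction.

Second, the subdifferential of every continuous convex function is Gâteaux differentiable in norm on a dense subset of $E$ (Theorem 4.1). This covers projections onto nonconvex closed sets, which E. Asplund [**3**] treated in finite dimensions.

Third, the finite Borel measures for which all proximal mappings are differentiable in norm almost everywhere are exactly those for which all Lipschitz maps $H\to H$ are (Theorem 5.1). Hence the two notions of [**17**] have different almost everywhere theories.

The closest earlier work concerns the question of J.M. Borwein and Noll [**6**] whether every continuous convex function on $H$ has a second order expansion somewhere. See N. Kato [**12**] for generalized second derivatives, E. Matoušková and L. Zajíček [**15**], and the recent preprint of Z. Wang [**22**] on that question. No priority is claimed here for the mere density of such points in $H$.

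## 2. The Set.

Fix an orthonormal basis $(e_n)$ and write $x_n=\langle x,e_n\rangle$. Let $\pi_n$ be the orthogonal projection onto $H_n=\operatorname{lin}\{e_1,\dots,e_n\}$. The letter $M$ denotes constants which may change from line to line.

Choose $d_n\in H_{n-1}$, and put $a_n=|d_n|$, so that

$$\sum_n a_n^2\le \frac1{100}, \tag{2.1}$$

while the sums $s_n=d_1+\dots+d_n$ form a dense subset of the closed unit ball. To do this, follow a polygonal path through a dense sequence of finitely supported vectors of the ball. A segment divided into $m$ equal steps contributes at most $4/m$ to (2.1), and inserting zero steps ensures $d_n\in H_{n-1}$.

Put $v_n=e_n+d_n$ and $\rho_n=2^{-n^2}$. Then $1\le|v_n|\le2$, and

$$\sum_n\big(\langle h,e_n\rangle^2+\langle h,v_n\rangle^2\big)\le\tfrac94|h|^2. \tag{2.2}$$

With $[s]=\operatorname{dist}(s,\mathbb Z)$, define

$$\nu(x)=\sup_n\max\Big\{\Big[\frac{x_n}{4\rho_n}\Big],\Big[\frac{\langle x,v_n\rangle}{\rho_n}\Big]\Big\},\qquad E=\overline{\{x:\nu(x)<1/3\}}.$$

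Then $0\in E$, and $\nu\le1/3$ on $E$. The next construction is of a familiar type, compare [**14**].

**Proposition 2.1.** *There is a Lipschitz function $F:H\to\mathbb R$ such that, for all $x\in E$ and $h\in H$,*

$$\liminf_{t\to0^+}\frac{F(x+th)-F(x)}t\le-|h|,\qquad \limsup_{t\to0^+}\frac{F(x+th)-F(x)}t\ge|h|.$$

*In particular, $E$ meets every rectifiable curve in a set of length zero.*

*Proof.* Take smooth 1-periodic functions $\psi$ and $\chi$, with $\psi(s)=s$ for $|s|\le9/20$ and $0\le\chi\le1$. Require $\chi(s)=1$ for $[s]\le2/5$, and $\chi(s)=0$ for $[s]\ge9/20$. Set

$$g_n(x)=\rho_n\psi\Big(\frac{\langle x,v_n\rangle}{\rho_n}\Big)-4\rho_n\psi\Big(\frac{x_n}{4\rho_n}\Big),\qquad c_n(x)=\chi\Big(\frac{\langle x,v_n\rangle}{\rho_n}\Big)\chi\Big(\frac{x_n}{4\rho_n}\Big),$$

$$\chi_n=\prod_{l<n}c_l,\qquad F_m=\sum_{n\le m}\chi_ng_n,\qquad F=\lim F_m .$$

We have $|g_n|\le M\rho_n$, $|\nabla g_n|\le M$ and $|\nabla\chi_n|\le M/\rho_{n-1}$. So the series converges uniformly, and $\sum|g_n||\nabla\chi_n|\le M$.

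Where $c_n>0$ we have $\nabla g_n=d_n$. Given $x$, let $N\le\infty$ be the first index with $c_N(x)=0$. Then $\chi_n(x)=0$ for $n>N$. Since $\chi_n(x)$ decreases with $n$, summation by parts shows that each sum $\sum_{n\le m}\chi_n(x)d_n$ is a convex combination of $0,s_1,\dots,s_m$. Hence $|\nabla F_m|\le M$, and $F$ is Lipschitz.

Let $x\in E$ and $t=(\rho_m\rho_{m+1})^{1/2}$. For large $m$, the functions $c_1,\dots,c_m$ equal 1 on the segment from $x$ to $x+th$. Therefore

$$F(x+th)-F(x)=t\langle s_m,h\rangle+O(\rho_{m+1})=t\langle s_m,h\rangle+o(t).$$

The density of $(s_m)$ gives the inequalities.

Finally, let $\gamma$ be a curve parametrized by arc length. For almost every $t$, both $\gamma$ and $F\circ\gamma$ are differentiable and $|\gamma'(t)|=1$. Then $F$ has a derivative at $\gamma(t)$ in the direction $\gamma'(t)$, so $\gamma(t)\notin E$. □

## 3. Weak Derivatives.

Let $\Lambda(s)=\max\{1-|s|,0\}$. Let $\theta\ge0$ be smooth and 1-periodic, with $\theta(s)=0$ for $[s]\ge1/4$ and $\int_0^1\theta^2=1$. The function

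$$p_n(x)=\frac1{\rho_n}\Lambda\Big(\frac{x_n}{\rho_n}\Big)\,\theta^2\Big(\frac{\langle x,v_n\rangle}{\rho_n}\Big)$$

depends only on $x_1,\dots,x_n$. The identities $\sum_{m\in\mathbb Z}\Lambda(s+m)=1$ and $\sum_{m\in\mathbb Z}(s+m)\Lambda(s+m)=0$ give

$$\int p_n\,dx_n=1,\qquad\int x_np_n\,dx_n=0 \tag{3.1}$$

for all $x_1,\dots,x_{n-1}$.

Let $\mu$ be the law under which $x_n$ has conditional density $p_n$, given the preceding coordinates. Its marginal on $H_n$ has density $m_n=p_1\cdots p_n$. It is carried by the compact set

$$E_0=\{x:\ |x_n|\le\rho_n,\ [\langle x,v_n\rangle/\rho_n]\le1/4\text{ for all }n\}\subset E.$$

For a function $u$ differentiable at $x$, write

$$R_x(h)=u(x+h)-u(x)-\langle\nabla u(x),h\rangle,\qquad \Delta_t(h)=R_x(th)/t^2.$$

**Theorem 3.1.** *Let $u:H\to\mathbb R$ have a Lipschitz gradient. For $\mu$-almost every $x$, the map $\nabla u$ has a weak Gâteaux derivative $A$ at $x$. The operator $A$ is symmetric, and $\Delta_t(h)\to\frac12\langle Ah,h\rangle$ for every $h\in H$.*

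The proof requires two lemmas. We may assume that $\nabla u$ is nonexpansive. Fix $k$ and a unit vector $h\in H_k$, and let $\partial$ denote differentiation along $h$. For $n\ge k$ set

$$f_n(x)=\limsup_{t\to0^+}\frac1t\langle\nabla u(\pi_nx+th)-\nabla u(\pi_nx),h\rangle .$$

This Borel function is bounded by 1. It represents $\partial^2u$ on every line in $H_n$ parallel to $h$.

For a bounded Borel function $f$ and $z\in H_n$, let $\mathbb E_nf(z)$ be the mean of $f(z+\sum_{l>n}x_le_l)$ when the $x_l$ are drawn successively with densities $p_l$.

**Lemma 3.2.** *There are numbers $\varepsilon_n\to0$ such that, for $N>n\ge k$, $z\in H_n$ and $\varphi\in C_c^\infty(H_k)$,*

$$\Big|\int\varphi(y)(\mathbb E_nf_N-f_n)(z+y)\,dy\Big|\le M\big(\varepsilon_n\|\varphi\|_1+\rho_{n+1}\|\partial\varphi\|_1+\rho_{n+1}^2\|\partial^2\varphi\|_1\big). \tag{3.2}$$

*Proof.* For $n\le i\le N$ put

$$X_i=z+y+\sum_{n<l\le i}x_le_l,\qquad \Phi_i=\varphi(y)\prod_{n<l\le i}p_l(X_l).$$

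Integration by parts in $y$ gives

$$I_i:=\int\varphi(y)\,\mathbb E_nf_i(z+y)\,dy=\int\partial^2\Phi_i\;u(X_i)\,dy\,dx_{n+1}\cdots dx_i .$$

Let $i>n$. By (3.1), $\int\Phi_i\,dx_i=\Phi_{i-1}$ and $\int x_i\Phi_i\,dx_i=0$ identically in $y$. Differentiating these identities twice, we obtain

$$I_i-I_{i-1}=\int\partial^2\Phi_i\,\big(u(X_i)-u(X_{i-1})-x_i\langle\nabla u(X_{i-1}),e_i\rangle\big).$$

The expression in parentheses has modulus at most $\rho_i^2$ on the support of $\Phi_i$.

For $l>k$ we have $\langle h,e_l\rangle=0$ and $|\langle h,v_l\rangle|\le a_l$. Thus $\int|\partial^rp_l|\,dx_l\le(Ma_l/\rho_l)^r$ for $r=0,1,2$, whatever the preceding coordinates are. Expand $\partial^2\Phi_i$ by the product rule and integrate in the order $x_i,x_{i-1},\dots$. This gives

$$|I_i-I_{i-1}|\le\rho_i^2\big(\|\partial^2\varphi\|_1+2B_i\|\partial\varphi\|_1+B_i^2\|\varphi\|_1\big),\qquad B_i=M\sum_{n<l\le i}\frac{a_l}{\rho_l}.$$

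Here $\rho_iB_i\le M(a_i+\rho_i/\rho_{i-1})$. Summation over $i$ proves (3.2) with $\varepsilon_n=\sum_{i>n}(a_i+\rho_i/\rho_{i-1})^2$, which tends to 0 by (2.1). □

Choose $\lambda_n\to\infty$ with $1\le\lambda_n\le n$ and $\sum\lambda_n^4a_n^2<\infty$. The numbers $t_n=\lambda_n\rho_n$ decrease strictly to 0.

**Lemma 3.3.** *For $\mu$-almost every $x$,*

$$\sup\Big\{\Big|\frac{m_n(x+y)}{m_n(x)}-1\Big|:\ y\in H_k,\ |y|\le\sqrt k\,t_n\Big\}\to0 .$$

*Proof.* Put $\theta_l(x)=\theta(\langle x,v_l\rangle/\rho_l)$ and $\eta_l=\lambda_l^2a_l+1/l$. The form of $p_l$ shows that $\mu\{\theta_l<\eta_l\}\le\eta_l^2$, and $\sum\eta_l^2<\infty$. Also, almost surely all $p_l(x)$ are positive. By the Borel–Cantelli lemma, almost every $x$ therefore satisfies $\theta_l(x)\ge c\eta_l$ for all $l$, with some $c=c(x)>0$.

Let $n>k$. Translation by $y$ changes $\theta_l$ by at most $Mt_n/\rho_l$ for $l<n$, and it changes $\theta_n$ by at most $M\lambda_na_n$. The relative changes of these factors add up to at most

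$$\frac Mc\Big(\frac{n^2\rho_n}{\rho_{n-1}}+\frac1{\lambda_n}\Big)\to0 .$$

Only the first $k$ factors $\Lambda(x_l/\rho_l)$ are affected, and they are continuous and positive at $x$. □

*Proof of Theorem* 3.1. a) By weak compactness in $L^2(\mu)$ and Mazur's theorem, there are $f'_N\in\operatorname{co}\{f_i:i\ge N\}$ which converge $\mu$-almost everywhere to a bounded Borel function $f$.

By Fubini's theorem and dominated convergence, almost every $x$ has the following property for all $n>k$. We have $\mathbb E_nf_N'(\pi_nx+y)\to\mathbb E_nf(\pi_nx+y)$ for almost all $y\in H_k$ with $m_n(x+y)>0$. Thus (3.2) holds with $z=\pi_nx$ and with $f$ in place of $f_N$, provided that $m_n(x+\cdot)>0$ on the support of $\varphi$.

b) For large $j$, define $n=n(j)$ by $t_{n+1}<2^{-j}\le t_n$. We claim that, for almost every $x$,

$$2^{jk}\int_{y\in H_k,\ |y|\le2^{-j}/3}|\mathbb E_nf(\pi_nx+y)-f(x)|\,dy\to0 . \tag{3.3}$$

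We use the familiar shifted dyadic grids

$$\{2^{-j}([0,1)^k+m+(-1)^j\alpha):m\in\mathbb Z^k\},\qquad\alpha\in\{0,\tfrac13,\tfrac23\}^k.$$

For fixed $\alpha$ these partitions are nested. Let $Q_j(x)$ be the cube containing $\pi_kx$, and let $\mathcal G_j$ be the $\sigma$-field generated by $Q_j(x)$ and $x_{k+1},\dots,x_{n(j)}$. These $\sigma$-fields increase and generate the Borel sets.

The martingale convergence theorem shows that almost surely, for all rational $q$, the conditional expectation of $|f-q|$ given $\mathcal G_j$ tends to $|f(x)-q|$. This conditional expectation is the mean of $\mathbb E_n|f-q|$ over $Q_j(x)$ with weight $m_n$, the coordinates $x_{k+1},\dots,x_n$ being fixed. By Lemma 3.3 the weight may be dropped. Letting $q\to f(x)$, we see that the mean of $|\mathbb E_nf-f(x)|$ over $Q_j(x)$ tends to 0.

For every $j$, some $\alpha$ places $\pi_kx$ in the central third of its cube. This proves (3.3).

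c) Let $x$ satisfy a), b) and Lemma 3.3. Take $\varphi\in C_c^\infty(H_k)$ supported in $|y|\le r$, and put $\varphi_t=t^{-k}\varphi(\cdot/t)$. Choose $j$ with $2^{-j-1}<3rt\le2^{-j}$, and let $n=n(j)$. As $t\to0^+$,

$$\rho_{n+1}/t\le6r/\lambda_{n+1}\to0 .$$

So the right hand side of (3.2), taken for $\varphi_t$, tends to 0. Together with (3.3) this yields

$$-\frac1t\int\partial\varphi(y)\langle\nabla u(\pi_nx+ty),h\rangle\,dy=\int\varphi_t(y)f_n(\pi_nx+y)\,dy\to f(x)\int\varphi .$$

Since $|x-\pi_nx|\le2\rho_{n+1}=o(t)$, we may replace $\pi_nx$ by $x$ on the left. Thus $\partial^2\Delta_t$ tends to a constant in the sense of distributions on $H_k$.

Apply this to the directions $e_i$ and $(e_i+e_l)/\sqrt2$ in $H_k$. For almost every $x$, the Hessian of $\Delta_t|_{H_k}$ then tends to a constant matrix in distributions. The functions $\Delta_t$ vanish to first order at 0 and have nonexpansive gradients. By the Arzelà–Ascoli theorem, they converge in $C^1_{\rm loc}(H_k)$ to the corresponding quadratic form.

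Since $k$ was arbitrary, $t^{-1}\langle\nabla u(x+ty)-\nabla u(x),y'\rangle$ converges to a bounded symmetric bilinear form on $\bigcup H_k$. The Lipschitz condition extends this convergence, and that of $\Delta_t$, to $H$. □

**Remark.** Square summability cannot be omitted. Define $E$ instead with $d_n=a_ne_1$, where $a_1=0$, $0\le a_n\le1$ and $\sum a_n^2=\infty$. Choose signs for which $\sum\pm a_n^2$ diverges with bounded partial sums. The Hessian of $g_n^2$ is bounded uniformly in $n$, and equals $2d_n\otimes d_n$ where $c_n>0$. The proof of Proposition 2.1 then shows that $\sum\pm\chi_ng_n^2$ has a Lipschitz gradient, and has a second order expansion at no point of $E$.

## 4. Derivatives in Norm.

We keep the notation $R_x$ and $\Delta_t$ for the function under discussion.

**Definition 4.1.** A point $x$ is *regular* for $f$ if $f$ is Fréchet differentiable at $x$, and there are a bounded symmetric operator $A$ and a constant $M$ such that

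$$\limsup_{t\to0^+}\ \sup_{|k|\le\delta}\big|\Delta_t(h+k)-\tfrac12\langle Ah,h\rangle-\langle Ah,k\rangle\big|\le M\delta^2 \tag{4.1}$$

for all $h\in H$ and $\delta\ge0$.

Regularity is a local property, and it is preserved under linear combinations. The case $\delta=0$ gives a second order expansion. If $f$ is convex, regularity also gives

$$\frac{\zeta_t-\nabla f(x)}t\to Ah\quad\text{in norm} \tag{4.2}$$

whenever $\zeta_t$ is an $o(t^2)$-subgradient of $f$ at $x+th$. Indeed, the quotient $w_t$ in (4.2) satisfies $\langle w_t,k\rangle\le\Delta_t(h+k)-\Delta_t(h)+o(1)$. Hence $\limsup|w_t-Ah|\le M\delta$ for every $\delta>0$.

**Theorem 4.1.** *For every continuous convex function $f:H\to\mathbb R$, the regular points of $f$ which lie in $E$ are dense in $E$.*

Let $g$ be continuous and convex on $H$, and let $Q$ be a bounded symmetric operator. Call $(x,Q)$ a *contact pair* if $g$ is Fréchet differentiable at $x$ and $R_x(k)\le\frac12\langle Qk,k\rangle$ for all small $k$. Necessarily $Q\ge0$. Recall that a convex function is Fréchet differentiable wherever a smooth function touches it from above.

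For a fixed $\kappa>0$, we shall minimize

$$\tau(Q)=\kappa\sum_i2^{-i}\langle Qe_i,e_i\rangle .$$

The successive minimization follows the pattern of Preiss [**18**]. The improvement step uses the exponential barrier of Hopf's maximum principle. We also need C. Stegall's principle [**21**]: a continuous function bounded above on a closed bounded convex subset of $H$ attains its maximum there after an arbitrarily small linear perturbation.

**Lemma 4.2.** *Let $K,\eta>0$, and let $h\in\bigcup H_n$ be a unit vector. There is $c>0$ with the following property. Suppose that $Q\le KI$, that $R_x(k)\le\frac12\langle Qk,k\rangle$ for $|k|\le2r$, and that*

$$\Delta_t(h)\le\tfrac12\langle Qh,h\rangle-\eta \tag{4.3}$$

*for arbitrarily small $t>0$. Then there are contact pairs $(x',Q')$, with $x'$ arbitrarily close to $x$, and numbers $\ell\ge c$, such that*

$$Q'\le Q+\ell I,\qquad\tau(Q')\le\tau(Q)-3\ell,\qquad R_{x'}(k)\le\tfrac12\langle(Q+\ell I)k,k\rangle\quad(|k|\le r).$$

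*Proof.* Take $t\le r/3$ satisfying (4.3), and put $U(y)=\Delta_t(y)-\frac12\langle Qy,y\rangle$. Then $U(0)=0$, $U(h)\le-\eta$, and $U\le0$ for $|y|\le2r/t$. By convexity of $\Delta_t$, the Lipschitz constant of $U$ on $|y|\le3$ is bounded in terms of $K$.

Write $y=sh+y^\perp$ with $y^\perp\perp h$. There is $\sigma=\sigma(K,\eta)\in(0,1)$ such that

$$U(y)\le-\eta/2\quad\text{for }|s-1|\le\sigma,\ |y^\perp|\le\sigma .$$

Let $b=2/\sigma^2$. With $\alpha\ge1$ to be chosen below, put

$$a=\tfrac12\eta e^{-\alpha},\qquad W(y)=a\exp\big(\alpha(s-b|y^\perp|^2)\big),\qquad D=\{-2\le s\le1,\ |y^\perp|\le2\}.$$

For some $q$ with $|q|\le a/6$, the function $U+W+\langle q,\cdot\rangle$ attains its maximum over $D$ at a point $z=sh+z^\perp$. Write $W_0=W(z)$. Comparison with $y=0$ gives $U(z)+W_0\ge a/2$. Hence

$$W_0\ge a/2,\qquad -W_0\le U(z)\le0,\qquad s-b|z^\perp|^2>-1 .$$

In particular $s>-1$ and $|z^\perp|<\sigma$. Since $W_0\le\eta/2$, we also have $s<1-\sigma$. So $D$ contains the ball of radius $\sigma$ about $z$.

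It follows that $g$ is Fréchet differentiable at $x'=x+tz$, and that

$$\nabla U(z)=-q-\alpha W_0\omega,\qquad\omega=h-2bz^\perp .$$

Consider the remainder

$$V(k)=U(z+k)-U(z)-\langle\nabla U(z),k\rangle=t^{-2}R_{x'}(tk)-\tfrac12\langle Qk,k\rangle .$$

For $|k|\le\sigma$, maximality gives

$$V(k)\le-W_0\big(e^{\alpha\langle\omega,k\rangle-\alpha b|k^\perp|^2}-1-\alpha\langle\omega,k\rangle\big)\le\alpha bW_0|k|^2 . \tag{4.4}$$

For $\sigma\le|k|\le r/t$, we use $U\le0$ to obtain $V(k)\le W_0+|\nabla U(z)||k|$. Since $|q|\le W_0$ and $|\omega|\le1+2b$, there is $b_1>2b$, depending only on $\sigma$, such that

$$V(k)\le\tfrac12\ell|k|^2\quad(|k|\le r/t),\qquad\ell=b_1\alpha W_0 .$$

This is the required bound on $R_{x'}$.

Expanding the middle term of (4.4) to second order shows that $(x',Q')$ is a contact pair for

$$Q'=Q+\ell I-\alpha^2W_0\,\omega\otimes\omega .$$

Since $\langle\omega,h\rangle=1$, the Cauchy–Schwarz inequality gives $\tau(\omega\otimes\omega)\ge\kappa_h:=\kappa/\sum2^ih_i^2$. Choose $\alpha$ with $\alpha\kappa_h\ge b_1(3+\kappa)$. Then $\tau(Q')\le\tau(Q)-3\ell$, and $\ell\ge c:=b_1\alpha a/2$. □

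**Proposition 4.3.** *Suppose that $R_{x_0}(k)\le\frac12K|k|^2$ for all $k$, where $K>0$. For every $\varepsilon>0$, the function $g$ has a regular point $x$ with $|x-x_0|\le\varepsilon$ and $R_x(k)\le\frac12(K+\varepsilon)|k|^2$ for all $k$.*

*Proof.* Take $\kappa=\varepsilon/K$, $Q_0=KI$ and $r_0=\infty$. In this proof $x_j$ denotes a point of $H$. We choose contact pairs $(x_j,Q_j)$, each with a radius $r_j$ on which its defining inequality holds. Write $\tau_j=\tau(Q_j)$.

Let $S_J$ be the set of contact pairs $(y,Q)$ such that, for every $j\le J$ and with $\gamma=\tau_j-\tau(Q)$,

$$|y-x_j|\le\gamma,\qquad Q\le Q_j+\gamma I,\qquad R_y(k)\le\tfrac12\langle(Q_j+\gamma I)k,k\rangle\quad(|k|\le r_j). \tag{4.5}$$

Inductively $(x_J,Q_J)\in S_J$. Choose $(x_{J+1},Q_{J+1})\in S_J$ with $\tau_{J+1}<\inf_{S_J}\tau+2^{-J}$.

The numbers $\tau_j$ decrease to some $\tau_\infty\ge0$. Put $\gamma_j=\tau_j-\tau_\infty\le\varepsilon$. By (4.5), the points $x_j$ converge to a point $x$ with $|x-x_j|\le\gamma_j$. The positive operators $\widehat Q_j=Q_j+\gamma_jI$ decrease, so they converge strongly to an operator $A$.

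Any weak cluster point of $(\nabla g(x_l))$ is a subgradient at $x$. Passing to the limit in (4.5), we find that $g$ is Fréchet differentiable at $x$ and that

$$R_x(k)\le\tfrac12\langle\widehat Q_jk,k\rangle\qquad(|k|\le r_j). \tag{4.6}$$

The case $j=0$ gives the asserted global bound.

We claim that $\Delta_t(h)\to\frac12\langle Ah,h\rangle$ for every $h$. The upper estimate follows from (4.6). The $\Delta_t$ are uniformly Lipschitz on bounded sets, so it suffices to prove the lower estimate for unit vectors $h\in\bigcup H_n$.

Suppose that it fails for such an $h$. Since $A\le\widehat Q_J\le(K+\varepsilon)I$, Lemma 4.2 applies to all the pairs $(x,\widehat Q_J)$ with the same constant $c$. Fix $J$ with $(1+\kappa)\gamma_J+2^{-J}\le c$. Let $(x',Q')$ and $\ell$ be given by the lemma, with $2r=\min\{r_J,1\}$. Then

$$\tau(Q')\le\tau_\infty-2\ell . \tag{4.7}$$

As $x'\to x$, we have $\nabla g(x')\to\nabla g(x)$. Moreover, $g$ has at most quadratic growth, so its subgradients grow at most linearly. Thus $R_{x'}(k)\le R_x(k)+o(1)(1+|k|)$, uniformly in $k$. Taking $x'$ close to $x$, we may assume that

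$$|x'-x|\le c,\qquad R_{x'}(k)\le R_x(k)+\tfrac12c|k|^2\quad(|k|\ge r).$$

Combine this with the lemma and (4.6). For every $j\le J$ we obtain

$$|x'-x_j|\le\gamma_j+\ell,\qquad Q'\le\widehat Q_j+\ell I,\qquad R_{x'}(k)\le\tfrac12\langle(\widehat Q_j+\ell I)k,k\rangle\quad(|k|\le r_j).$$

By (4.7), $\tau_j-\tau(Q')\ge\gamma_j+2\ell$. Hence $(x',Q')\in S_J$. But $\inf_{S_J}\tau>\tau_\infty-c$, which contradicts (4.7). The claim is proved.

For $|k|\le\delta$ and small $t$, (4.6) gives

$$\Delta_t(h+k)\le\tfrac12\langle\widehat Q_jh,h\rangle+\langle\widehat Q_jh,k\rangle+\tfrac12(K+\varepsilon)\delta^2 .$$

As $\widehat Q_jh\to Ah$ in norm, this proves the upper estimate in (4.1). The lower one follows from the claim and the inequality $\Delta_t(h+k)\ge2\Delta_t(h)-\Delta_t(h-k)$. □

To place the regular point in $E$, we add a function with corners inside the excluded slabs. Avoiding slabs by a maximization recalls T. Bang's solution [**4**] of the plank problem.

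*Proof of Theorem* 4.1. Let $\nu(x_*)<1/3$. We look for a regular point in $E$ near $x_*$. Changing $f$ outside a neighbourhood of $x_*$, we may assume that it is convex and globally Lipschitz.

Fix a large $N$ and write $\rho=\rho_{N+1}$. Enumerate the pairs $(e_n,4\rho_n)$ and $(v_n,\rho_n)$, for $n>N$, as $(w_i,\sigma_i)$. The function

$$\beta_i(s)=\tfrac12s^2-\tfrac12\operatorname{dist}(s,\sigma_i\mathbb Z)^2$$

is convex and piecewise affine. Its slope jumps by $\sigma_i$ at each point of $\sigma_i(\mathbb Z+\frac12)$, and $|\beta_i'(s)|\le2|s|$. Put $\beta(x)=\sum\beta_i(\langle x,w_i\rangle)$. By (2.2),

$$\beta(x)=\tfrac12\langle Sx,x\rangle-\beta_0(x),\qquad0\le S\le\tfrac94I,\qquad0\le\beta_0\le5\rho^2,$$

where $S=\sum w_i\otimes w_i$ and $\beta_0$ is continuous.

Choose $\lambda>0$ with $\lambda\operatorname{Lip}f\le\rho$, and let $g=\beta+\lambda f$. For $|q|\le\rho$, consider

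$$-\beta_0(x)+\lambda(f(x)-f(x_*))-\tfrac1{16}|x-x_*|^2+\langle q,x-x_*\rangle .$$

This function is at least $-5\rho^2$ at $x_*$, and less than $-5\rho^2$ for $|x-x_*|\ge40\rho$. By Stegall's principle, for a suitable $q$ it has a global maximum within $40\rho$ of $x_*$. At that point the remainder of $g$ is at most $\frac12\cdot\frac{19}8|k|^2$.

Proposition 4.3 now gives a regular point $x$ of $g$ with

$$|x-x_*|\le41\rho,\qquad R_x(k)\le\tfrac54|k|^2\quad(k\in H).$$

All summands of $g$ are convex. So each is differentiable at $x$, with remainder at most $R_x$. Since $|w_i|\ge1$, the remainder $r_i$ of $\beta_i$ at $\langle x,w_i\rangle$ satisfies

$$0\le r_i(\xi)\le\tfrac54\xi^2 . \tag{4.8}$$

Let $\delta_i>0$ be the distance from $\langle x,w_i\rangle$ to the nearest corner of $\beta_i$. For one choice of sign, $r_i(\pm2\delta_i)\ge\sigma_i\delta_i$. Thus $\delta_i\ge\sigma_i/5$, that is, $[\langle x,w_i\rangle/\sigma_i]\le3/10$. The terms with $n\le N$ in $\nu(x)$ differ from those in $\nu(x_*)$ by at most $82\rho_{N+1}/\rho_N$. Hence $\nu(x)<1/3$ when $N$ is large.

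Finally, the difference quotient of $\beta$ at $x$ is

$$\Delta_t(h+k)=t^{-2}\sum_ir_i(t\langle h+k,w_i\rangle).$$

Any fixed finite set of terms vanishes for small $t$, uniformly in $|k|\le\delta$. By (4.8) and (2.2), the terms with $i>I$ contribute at most $\frac52\sum_{i>I}\langle h,w_i\rangle^2+6\delta^2$. So $x$ is regular for $\beta$, with $A=0$. It is therefore regular for $f=(g-\beta)/\lambda$. □

## 5. Measures.

We now show that Theorem 3.1 has no counterpart in norm, whichever measure on $E$ is chosen.

**Theorem 5.1.** *Let $\mathfrak m$ be a finite Borel measure on $H$, and let $G:H\to H$ be Lipschitz. There is a proximal mapping which fails to be directionally differentiable in norm at $\mathfrak m$-almost every point where $G$ is not Gâteaux differentiable in norm.*

*Consequently, all proximal mappings are Gâteaux differentiable in norm $\mathfrak m$-almost everywhere if and only if all Lipschitz maps $H\to H$ are.*

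We use the extension theorem of J.C. Wells [**23**]. Suppose that $u:L\to\mathbb R$ and $v:L\to H$, where $L\subset H$, satisfy

$$|u(y)-u(x)-\langle v(x),y-x\rangle|\le M|y-x|^2,\qquad|v(y)-v(x)|\le M|y-x|. \tag{5.1}$$

Then $u$ extends to a function on $H$ whose gradient is Lipschitz and equals $v$ on $L$.

Call a map *cylindrical* if, for some $m$, it is a smooth function of $\pi_mx$ with values in $H_m$.

**Lemma 5.2.** *Let $G_l$ be nonexpansive cylindrical maps converging pointwise to $G$. Let $K$ be compact, and suppose that $DG_l(x)k\to A(x)k$ uniformly in $x\in K$, for every $k$. Suppose also that, for a unit vector $h$ and some $c>0$,*

$$\limsup_{t\to0^+}t^{-1}|G(x+th)-G(x)-tA(x)h|>c\qquad(x\in K). \tag{5.2}$$

*Then some Lipschitz gradient has no derivative in norm along $h$ at any point of $K$.*

*Proof.* Let $L$ be the closed convex hull of $K\cup(K+h)$. It is compact, and $G_l\to G$ uniformly on it.

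We first construct integers $0=m_0<m_1<\cdots$, smooth maps $T_j$ of $\pi_{m_j}x$ with values in $H_{m_j}$, and numbers $\delta_j>0$. Put

$$V_j=\{x:\|DT_i(x)\pi_{m_{i-1}}\|<2^{-i}\text{ for }1\le i\le j\},\qquad V_0=H.$$

The requirements are:

(a) $|T_j|\le2^{-j}$ and $\|DT_j\|\le3$ on $L$;

(b) $K\subset V_j$, and the support of $T_j$ lies in $V_{j-1}$;

(c) for each $x\in K$ there is $t\in[\delta_j,2^{-j}]$ with $|T_j(x+th)-T_j(x)|\ge ct/4$.

At step $j$, choose a smooth function $\chi$ of $\pi_{m_{j-1}}x$, with values in $[0,1]$, which equals 1 near $K$ and is supported in $V_{j-1}$. For large $l$ and every $l'>l$, the map $T_j=\chi(G_{l'}-G_l)$ satisfies (a) and (b). Fix such an $l$ for which also $|DG_l(x)h-A(x)h|\le c/4$ on $K$.

Choose $t_*\le2^{-j}$ so that, for $x\in K$ and $0\le t\le t_*$,

$$\chi(x+th)=1,\qquad|G_l(x+th)-G_l(x)-tA(x)h|\le ct/2 .$$

The map $x\mapsto A(x)h$ is continuous on $K$. By (5.2) and compactness, there is $\delta_j>0$ such that each $x\in K$ has some $t\in[\delta_j,t_*]$ with $|G(x+th)-G(x)-tA(x)h|>ct$. Taking $l'$ with $|G_{l'}-G|\le c\delta_j/8$ on $L$ gives (c). We then choose $m_j$ large enough.

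Next let $J_j$ be a linear isometry of $H_{m_j}$ onto a span of basis vectors with indices above $m_j$. Use disjoint sets of indices for different $j$. Since $L$ is compact, we can make $\eta_j=\sup_L|J_j^*x|$ as small as we please by taking large indices. Arrange that

$$\eta_j\sup_L\|D^2T_j\|\le2^{-j},\qquad3\eta_j\le2^{-j}\frac c{16}\min_{i\le j}\delta_i .$$

Define $u_j(x)=\langle x,J_jT_j(x)\rangle$. Then

$$\nabla u_j=J_jT_j+DT_j^*J_j^*x,\qquad D^2u_j=J_jDT_j+(J_jDT_j)^*+\langle J_j^*x,D^2T_j\rangle .$$

Let $x\in L$. By (b), the inequality $\|DT_j(x)\pi_{m_{j-1}}\|<2^{-j}$ fails for at most one $j$. Hence

$$\sum_j|DT_j(x)k|^2\le9|k|^2+\sum_j\big(2^{-j}|k|+3|(\pi_{m_j}-\pi_{m_{j-1}})k|\big)^2\le M|k|^2 .$$

The ranges of the $J_j$ are orthogonal, so the partial sums of $\sum D^2u_j$ are uniformly bounded on $L$. As $L$ is convex, $u=\sum u_j$ and $v=\sum\nabla u_j$ satisfy (5.1). Extend $u$ to $H$.

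The vector $DT_i^*J_i^*x$ belongs to $H_{m_i}$, so $J_j^*$ annihilates it for $i\le j$. It follows that $|J_j^*\nabla u-T_j|\le\sum_{i>j}3\eta_i\le c\delta_j/16$ on $L$. For $x$ and $t$ as in (c),

$$\Big|J_j^*\,\frac{\nabla u(x+th)-\nabla u(x)}t\Big|\ge\frac c8 .$$

Since $J_j^*\to0$ strongly, these quotients have no limit in norm. □

*Proof of Theorem* 5.1. Assume that $G$ is nonexpansive. Mollifying $\pi_lG\pi_l$ on $H_l$ gives nonexpansive cylindrical maps $G_l\to G$.

The sequence of families $(2^{-i}DG_l(\cdot)e_i)_i$ is bounded in $L^2(\mathfrak m;\ell_2(H))$. By Mazur's theorem, we may pass to convex combinations of tails for which $DG_l(x)$ converges strongly to an operator $A(x)$ almost everywhere.

If $G$ is not Gâteaux differentiable in norm at such a point, then $A(x)$ is not its derivative. So (5.2) holds there for some rational $c>0$ and some $h$ in a fixed countable dense subset of the sphere. By Egorov's theorem and inner regularity, almost all these points are covered by compact sets $K_1,K_2,\dots$ to which Lemma 5.2 applies.

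Normalize the resulting functions $u^{(i)}$ so that they vanish to first order at 0 and $\operatorname{Lip}\nabla u^{(i)}\le2^{-i-1}$. For $\xi\in[0,1]^{\mathbb N}$, the function

$$u_\xi=\tfrac14|\cdot|^2+\sum_i\xi_iu^{(i)}$$

is convex with a nonexpansive gradient.

Fix $x\in K_i$ and all coordinates of $\xi$ except $\xi_i$. At most one value of $\xi_i$ makes $\nabla u_\xi$ directionally differentiable in norm at $x$. By Fubini's theorem, $\nabla u_\xi$ has the required property for almost every $\xi$. □

## 6. Applications.

Theorem 3.1, applied to (1.1), gives the following.

**Corollary 6.1.** *The metric projections onto countably many nonempty closed convex sets are simultaneously weakly Gâteaux differentiable at $\mu$-almost every point of the compact set $E_0$.*

For a nonconvex set, nearest points may fail to exist. We therefore allow approximate nearest points in the difference quotient.

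**Corollary 6.2.** *Let $C\subset H$ be nonempty and closed. Every $x$ in a dense subset of $E$ has a unique nearest point $P_Cx$, and there is a bounded symmetric operator $A$ such that*

$$\frac{y_t-P_Cx}t\to Ah\quad\text{in norm as }t\to0^+$$

*whenever $h\in H$, $y_t\in C$ and $|x+th-y_t|^2\le d_C(x+th)^2+o(t^2)$. Points with this property are also dense in $H$.*

*Proof.* The function $f_C(x)=\sup_{y\in C}(\langle x,y\rangle-\frac12|y|^2)$ is continuous and convex. A point $y\in C$ with $|z-y|^2\le d_C(z)^2+2\varepsilon$ is an $\varepsilon$-subgradient of $f_C$ at $z$.

At a regular point $x$, every minimizing sequence therefore converges to $\nabla f_C(x)$, and (4.2) gives the derivative. Now apply Theorem 4.1. Applying it to translates of $C$ gives density in $H$. □

Our last result concerns second order Mosco differentiability, that is, Mosco convergence of $\Delta_t$ as $t\to0^+$. For a convex function with Lipschitz gradient, this is equivalent to directional differentiability of the gradient in norm [**17**, Proposition 3.2].

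**Corollary 6.3.** *For every compact $K\subset E$ there is a convex function $u$ with nonexpansive gradient which is second order Mosco differentiable at no point of $K$. For $K=E_0$, this function has a second order Taylor expansion $\mu$-almost everywhere, and a second order Mosco derivative $\mu$-almost nowhere.*

*Proof.* Choose $m_l\to\infty$ with $s_{m_l}\to0$. In the notation of Section 2, $\nabla F_{m_l}=s_{m_l}$ on $E$. After multiplication by a constant, Lemma 5.2 applies to $G_l=F_{m_l}e_1$ and $G=Fe_1$, with $A=0$ and $h=e_1$. Rescale the resulting function and add $\frac14|\cdot|^2$. The last assertion follows from Theorem 3.1. □

**Remark.** Thus a compact subset of $E$ contains a point of weak differentiability of every proximal mapping. The set $E$ itself contains a point of differentiability in norm of every proximal mapping, but none of its compact subsets does.
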